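\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ov}{\operatorname{ov}}

\title{Species tree estimation in a shared pedigree:\\
when is no number of genes enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample complexity bounds for species tree methods treat gene trees as
independent. Yet all genes, even unlinked ones, descend through the same
pedigree. We determine the cost of this dependence in a neutral
Wright--Fisher model with error-free gene trees. Consider $n$ species, $m$
genes and shortest internal branch length $f\le1$. Let $\rho=4Nr$, where $N$
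is the smallest population size and any two genes recombine with probability
at least $r$ per generation. If $\rho\ge(\log n)^9$ and the latest speciation
is not too recent, exact ASTRAL recovers the species tree with high
probability once
\[
f^2\min(m,\rho^3)\ge C\log n .
\]
For small $f$ this condition is necessary in the worst case, up to the
constant, for every method that uses gene tree topologies. In particular, in
the large-population limit for organisms with rare sex, a branch much shorter
than $\rho^{-3/2}$ whose neighbours have length at least $3/\rho$ cannot be
resolved from topologies, however many genes and individuals are sampled.
\end{abstract}

\section{Introduction}

The genealogy of a gene need not agree with the history of the species that
carry it. A common reason is incomplete lineage sorting, which is described
by the multispecies coalescent (MSC). Under the MSC, the most probable
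unrooted gene tree on any four species agrees with the species
tree~\cite{ADR}. ASTRAL~\cite{astral} builds on this fact by searching for
the tree that shares the most quartets with the input gene trees.

Shekhar, Roch and Mirarab~\cite{SRM} asked how many genes this takes. They
showed that the exact version of the method, ASTRAL*, needs on the order of
$f^{-2}\log n$ true gene trees in the worst case, where $n$ is the number of
species and $f$ is the shortest internal branch length in coalescent units.
Bounds are also known for dated gene trees~\cite{glass,Roch13}, for sequence
data~\cite{DNR,MR}, for gene duplication~\cite{HLR} and for the search space
of ASTRAL~\cite{McN}. In all of this work the genes are independent, so a
short branch can always be paid for with more genes.

Shekhar \emph{et al.} point out that their analysis depends heavily on
independence and that the assumption may be unrealistic. It fails even for
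genes on different chromosomes. The MSC averages over the pedigree of the
ancestral populations, whereas the data come from one pedigree. As genes are
added, quartet frequencies converge to values set by that pedigree, and these
values may favour the wrong tree.

The effect of the pedigree has mainly been studied within one species, first
by simulation~\cite{KA,WKLR}. King, Wakeley and Carmi~\cite{KWC} showed that
the variance of Tajima's estimator does not vanish with infinitely many
unlinked loci. Limit theorems for genealogies given the pedigree appear
in~\cite{Tyukin,DFBW,ABFW}. Closest to our setting, Newman, Wakeley and
Fan~\cite{NWF,FNW} showed that under rare outcrossing the pedigree survives
in the large-population limit as a random ancestral graph. For species trees,
Slatkin and Pollack~\cite{SP} studied concordance at two linked loci, and He,
Scornavacca and Chan~\cite{HSC} examined ASTRAL on dependent gene trees by
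simulation. These works do not determine which branches can be resolved from
a single pedigree.

In this paper we answer that question (Table~\ref{tab}). The governing
quantity is the population-scaled recombination rate $\rho$ between the two
most tightly linked genes. When $\rho\ge(\log n)^9$ and terminal branches are
not too short, the guarantee of~\cite{SRM} holds with the number of genes $m$
replaced by $\min(m,\rho^3)$, and in the worst case no method based on
topologies does better. The ceiling $\rho^3$ is attained by unlinked genes in
large populations with rare sex. There it applies to every short branch with
sufficiently long neighbours, in any species tree and with any number of
sampled individuals. Below the resulting resolution limit lies a range of
branch lengths that dated gene trees still resolve.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Sufficient conditions for recovery from true gene trees, up to
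constants. The last column assumes $\rho\ge(\log n)^9$ and
condition~\eqref{eq:terminal}. Its first entry is also necessary in the worst
case (Corollary~\ref{cor}).}
\label{tab}
\begin{small}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Input} & \textbf{Independent genes} & \textbf{Shared pedigree}\\
\hline
Topologies & $f^2m\gtrsim\log n$ \cite{SRM} & $f^2\min(m,\rho^3)\gtrsim\log n$\\
\hline
Dated trees & $fm\gtrsim\log n$ \cite{glass} &
$fm\gtrsim\log n$ and $f\rho^2\gtrsim(\log n)^5$\\
\hline
\end{tabular}
\end{small}
\end{table}

\section{Theoretical bounds}

This section defines the model and states the results. Complete proofs are in
Appendix~\ref{app}.

The species tree is rooted and binary, with $n\ge4$ leaves. Generations are
counted backwards from the leaves, which are at generation $0$. In each of
its generations, branch $e$ contains $N_e\ge N$ pairs of haploid genomes.
Every genome independently makes two independent choices:
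\begin{itemize}
\item a \emph{parent}, uniform among the pairs one generation earlier in its
branch, or in the branch above if the genome is at the top of its own;
\item an \emph{inheritance vector} $I\in\{0,1\}^m$, from a fixed law that is
invariant under $I\mapsto 1-I$.
\end{itemize}
Gene $g$ is copied from genome $I_g$ of the parent. Each generation of $e$
adds $-\log(1-1/(2N_e))$ to its length in coalescent units, and the branch
above the root is infinite. Unless stated otherwise, one genome is sampled
per species. We assume that, for some $r\in(0,1/2]$,
\[
P(I_g\ne I_h)\ge r\quad\text{for all } g\ne h,
\qquad\text{and we set}\qquad \rho=4Nr .
\]
The genetic map and the pattern of interference are otherwise arbitrary.

In the \emph{unlinked model} with frequency of sex $\sigma$, the vector $I$
is uniform with probability $\sigma$ and constant otherwise, so that
$\rho=2N\sigma$. The case $\sigma=1$ is the diploid Wright--Fisher model with
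freely recombining genes. Smaller $\sigma$ describes a haploid organism that
also reproduces clonally. The \emph{pedigree} records the parents, which
births are sexual, and which genome each clone copies. Given the pedigree,
unlinked genes are i.i.d.

ASTRAL* returns a binary unrooted tree that maximizes the total number of
resolved quartets shared with the gene trees. A quartet left unresolved by a
multiple merger supports no topology. Below, $C$ and $c_0$ are positive
absolute constants whose values may change between statements.

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1)$, $L=\log(n/\epsilon)$ and $f\in(0,1]$. Suppose that
every internal branch of the unrooted species tree has length at least $f$,
and that the latest speciation is $\tau$ generations old, where
\begin{equation}\label{eq:terminal}
\tau\ge 72\,r^{-1}L\log\rho .
\end{equation}
If
\begin{equation}\label{eq:upper}
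m\ge \frac{CL}{f^2}
\qquad\text{and}\qquad
f\ge C\left(\frac{\sqrt L}{\rho^{3/2}}+\frac{L^5}{\rho^2}\right),
\end{equation}
then with probability at least $1-\epsilon$ the species topology of every
quartet is strictly the most frequent of its three resolutions among the true
gene trees. On this event ASTRAL* returns the species tree.
\end{theorem}

\begin{remark}
When $\rho\ge L^9$, condition~\eqref{eq:upper} reduces to
$f^2\min(m,\rho^3)\ge CL$. For unlinked genes with $\sigma=1$ and all
$N_e=N$, a branch of one generation already has length at least $1/\rho$. If
$L^5\le c_0N$ and~\eqref{eq:terminal} holds, the bound $m\ge Cf^{-2}L$
of~\cite{SRM} is therefore valid in a shared pedigree for all possible branch
lengths.
\end{remark}

The exponent $3$ has a simple source. By symmetry, the quartet topologies of
two genes are correlated only if the genes share a genome when the species
merge, and keep sharing one until each has had a coalescence. Recombination
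separates them in time of order $1/\rho$. Three coincidences are thus needed
within that time: one to bring the genes together and one coalescence in
each. Each costs a factor $1/\rho$. The proof (Appendix~\ref{app:upper})
shows that a group of $s$ genes needs $2s-1$ coincidences, and deduces a
Gaussian tail bound.

One step of that proof also applies to GLASS~\cite{glass}, which clusters
species by their most recent coalescence time over all genes.

\begin{claim}\label{claim:glass}
Assume~\eqref{eq:terminal}, and let every internal branch of the rooted
species tree have length at least $f\in(0,1]$. If $m\ge CL/f$ and
$f\ge CL^5/\rho^2$, then GLASS recovers the rooted topology from the true
coalescence times with probability at least $1-\epsilon$.
\end{claim}

\subsection{Lower bounds}

Our lower bounds hold for every method whose input is the list of gene tree
topologies. The method may be randomized, and it may be given the roots of
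the gene trees.

\subsubsection{Arbitrarily many genes}

Take the unlinked model with all $N_e=N$ and $\sigma=\rho/(2N)$. Let
$N\to\infty$ with $\rho$ and the branch lengths fixed. In this
\emph{rare-sex limit}, the ancestors of the sample form an \emph{ancestral
graph} of the kind studied in~\cite{GM,KN,NWF}. Going back in time, each
lineage splits in two at rate $\rho$, and each pair of lineages in the same
branch merges at rate $1$. Genes follow the graph, using independent fair
coins at the splits.

Call an internal branch \emph{isolated} if it is not incident to the root and
its four adjacent branches have length at least $3/\rho$. To \emph{flip} it,
exchange a designated child subtree with the sibling subtree, keeping all
node times. This changes the unrooted topology.

\begin{theorem}\label{thm:ceiling}
For every $\delta\in(0,1)$ there is a constant $C_\delta\ge1$ with the
following property. Consider the rare-sex limit with $\rho\ge1$ and any
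finite number of sampled genomes per species. Take any species tree with
$\ell$ isolated branches of length $f\le1/(C_\delta\rho)$, and flip each of
them independently with probability $1/2$. For any number of genes, a method
based on topologies identifies the resulting tree with probability at most
\[
\left(1-\frac{1-\delta}{2}\,e^{-C_\delta f^2\rho^3}\right)^{\ell}.
\]
For finite $N$ the same bound holds up to an error that tends to $0$ as
$N\to\infty$, uniformly in the number of genes.
\end{theorem}

\begin{remark}
Take $\ell=1$. As $f\rho^{3/2}\to0$, the best possible probability of
choosing correctly between the two resolutions tends to $1/2$, even if
everything else about the species tree is known.
\end{remark}

The short branch contains about $f\rho^2$ mergers, which may be a large
number. Topologies, however, do not record when a merger happened. The
informative mergers are hidden among the roughly $\rho$ similar ones that
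follow, whose number fluctuates by about $\sqrt\rho$. The proof
(Appendix~\ref{app:ceiling}) makes this precise by giving one graph two sets
of event times, one for each resolution. The times are moved in opposite
directions, so the first-order changes in the likelihood cancel. This device
is borrowed from Pfister's proof of the Mermin--Wagner
theorem~\cite{Pfister}.

\subsubsection{A limited number of genes}

When $m<\rho^3$, the number of genes is the binding constraint.

\begin{theorem}\label{thm:genes}
Consider the unlinked model with any $\sigma\in(0,1]$, all $N_e=N$, and
$\rho\ge C$. Let $f\le c_0$ be the length of a positive whole number of
generations. For all $n\ge4$ and $m$ there is a family of
$2^{\lfloor n/3\rfloor}$ species trees, with distinct unrooted topologies,
shortest internal branch $f$ and terminal branches as long as desired, such
that a method based on $m$ topologies identifies a uniformly chosen member
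with probability at most
\[
\left(1-c_0\,e^{-Cm(f^2+\rho^{-3})}\right)^{\lfloor n/3\rfloor}.
\]
\end{theorem}

The proof (Appendix~\ref{app:genes}) uses the trees made of well-separated
triplets from~\cite{SRM}.

\subsection{Summary of results}

\begin{corollary}\label{cor}
Let $n\ge C$, $\rho\ge(\log n)^9$ and $f\le c_0$. Consider the species trees
on $n$ leaves whose internal branches have length at least $f$ and which
satisfy~\eqref{eq:terminal} with $\epsilon=1/n$.
\begin{enumerate}
\item[(i)] If $f^2\min(m,\rho^3)\ge C\log n$, then ASTRAL* errs with
probability at most $1/n$ on each of them.
\item[(ii)] If $f^2\min(m,\rho^3)\le c_0\log n$, then in the unlinked model
with $\sigma=\rho/(2N)$ and $N$ sufficiently large, every method based on
topologies errs with probability at least $1-1/n$ on one of them.
\end{enumerate}
\end{corollary}

\section{Discussion}

\subsection{Topologies and dates}

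Under the MSC, the distribution of gene tree topologies determines the
unrooted species tree~\cite{ADR}. With independent genes, discarding
coalescence times therefore only raises the number of genes needed. In a
shared pedigree the loss can be permanent. Take a large population with rare
sex, fix $n$, assume~\eqref{eq:terminal}, and let the shortest branch be
isolated with $\rho^{-2}\ll f\ll\rho^{-3/2}$. By Claim~\ref{claim:glass},
order $1/f$ dated gene trees resolve it. By Theorem~\ref{thm:ceiling}, no
number of topologies does.

\subsection{Limitations}

We assume neutrality, random mating within species and error-free gene trees.
The constants are not optimized, and we do not expect the exponent in
$\rho\ge(\log n)^9$ to be best possible. Theorem~\ref{thm:upper} uses only
the smallest recombination probability. It is sharp in the worst case over
inheritance laws, but it may be conservative on long chromosomes, where most
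pairs of genes are far apart. The ceiling is proved only in the rare-sex
limit and for sufficiently large $N$. Finally, the constrained versions of
ASTRAL inherit Theorem~\ref{thm:upper} only when their search space contains
the true tree. On the event in that theorem, however, the tree can be
assembled from its quartets in polynomial time.

\subsection{Practical implications}

For obligately sexual species with large populations, our results support
treating unlinked genes as independent when using ASTRAL. For species that
seldom have sex, the relevant number is $\rho=2N\sigma$, the expected number
of sexually produced genomes per generation. Sampling beyond order $\rho^3$
genes then improves the worst-case resolution of topological methods by at
most a constant factor.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and definitions}\label{app:notation}

\emph{Step $t$} consists of the choices made by the genomes of generation
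$t$. The $\sigma$-field $\mathcal F_t$ is generated by the steps before $t$,
so it determines all lineages up to generation $t$.

Fix four leaves with rooted species topology $(((a,b),c),d)$ or
$((a,b),(c,d))$. Let $t_0$ be the generation of the species tree node joining
$a$ and $b$, and $t^*$ that of the node joining $b$ and $c$. Under the
hypotheses of Theorem~\ref{thm:upper}, we can name the leaves so that the
path between these nodes has length at least $f/2$. The lineages from $a$ and
$b$ choose parents in the same population in all steps $t\ge t_0$, and those
from $b$ and $c$ do so in all steps $t\ge t^*$.

We follow only the four sampled \emph{copies} of each gene. A gene is
\emph{decided} once two of its copies have coalesced. The first generation
with a coalescence determines its unrooted quartet, resolved or not. Let
$W_g$ indicate that $g$ is decided by generation $t^*$, in which case its
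quartet is $ab|cd$. Put
\[
X_g=(1-W_g)\bigl(\mathbf 1\{g\text{ shows }ab|cd\}
-\mathbf 1\{g\text{ shows }ac|bd\}\bigr).
\]
Bars denote averages over genes. The frequency of $ab|cd$ exceeds that of
$ac|bd$ by $\bar W+\bar X$. Everything in Appendix~\ref{app:upper} also
applies to a rooted triple $((a,b),c)$: delete $d$ and use rooted topologies.

For laws $P,P'$ on a countable set, define the affinity
$\aff=\sum\sqrt{PP'}$ and the overlap $\ov=\sum\min(P,P')$. We use the
standard relations
\begin{equation}\label{eq:aff}
\ov\ge1-\sqrt{1-\aff^2}\ge\tfrac12\aff^2,
\qquad
\tfrac12\sum\max(P,P')=1-\tfrac12\ov .
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:upper} and
Claim~\ref{claim:glass}}\label{app:upper}

We first bound the number of coincidences among a few genes. We then show
that $\bar X$ is small and that $\bar W$ is at least of order $f$.
Throughout, $k\ge2$ is an even integer with
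\begin{equation}\label{eq:standing}
\rho\ge512k^2,\qquad r\tau\ge12k\log\rho .
\end{equation}

Let $\Gamma$ be a set of at most $k$ genes. Define $R_v$ as the total number
of their lineages in generation $v$, counting coalesced copies once, minus
the number of genomes that they occupy. Thus $R_v=0$ exactly when no genome
carries two different genes of $\Gamma$. Define $M_v$ as the number of these
occupied genomes minus the number of distinct parents that they choose.

Given a reference generation $t\ge\tau$, let
\[
\alpha(\Gamma)=\max\{v\le t:R_v=0\},\qquad
\beta(\Gamma)=\min\{v>t:R_v=0\},\qquad
J(\Gamma)=\sum_{\alpha\le v<\beta}M_v .
\]
We call $\Gamma$ \emph{active} in generations $\alpha,\dots,\beta$. Disjoint
sets of genes are \emph{separated} if no two of them share a genome in a
generation in which both are active.

\begin{lemma}\label{lem:exc}
Let $C_0=2560$.
\begin{enumerate}
\item[(a)] $\beta(\Gamma)$ is almost surely finite, and $\alpha(\Gamma)$
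fails to exist with probability at most $\rho^{-2k}$.
\item[(b)] Let $\Gamma_1,\Gamma_2,\dots$ be disjoint sets of at most $k$
genes each, and let $j_i\ge1$. The probability that all $\alpha(\Gamma_i)$
exist, the sets are separated, and $J(\Gamma_i)\ge j_i$ for all $i$, is at
most $\prod_i(C_0|\Gamma_i|^2/\rho)^{j_i}$.
\item[(c)] Take copies of genes in $\Gamma$ that lie in distinct genomes in
generation $\alpha$. Join two of them if they go to the same parent in some
step $v\in[\alpha,\beta)$. Every forest in this graph has at most $J(\Gamma)$
edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=|\Gamma|$ and $z=\rho/(512s^2)\ge1$. At most $4s$ genomes are
occupied. When their parents are revealed in turn, each repeats an earlier
choice with probability at most $4s/N$. Hence
\[
\E[(2z)^{M_v}\mid\mathcal F_v]\le\exp(32zs^2/N)=e^{r/4}.
\]
If $R_v>0$, select a genome that carries two genes $g\ne h$ of $\Gamma$, and
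let $\chi$ indicate that $I_g\ne I_h$ for this genome. When $\chi=1$, both
genomes of its parent are occupied. Therefore $R_{v+1}\le R_v+M_v-\chi$.
Given $\mathcal F_v$, the variable $\chi$ is independent of $M_v$ and has
mean at least $r$. So
\begin{equation}\label{eq:drift}
\E[z^{M_v}2^{R_{v+1}-R_v}\mid\mathcal F_v]\le e^{r/4}(1-r/2)\le e^{-r/4}
\qquad\text{if }R_v>0 .
\end{equation}
If $R_v=0$, then $R_{v+1}\le M_v$, and
\begin{equation}\label{eq:start}
\E[z^{M_v}2^{R_{v+1}}\mathbf 1\{M_v\ge1\}\mid\mathcal F_v]
\le2\,\E[(2z)^{M_v}-1\mid\mathcal F_v]\le r .
\end{equation}

(a) By~\eqref{eq:drift}, $2^{R_v}e^{rv/4}$ is a supermartingale while $R$ is
positive. Hence $\beta<\infty$, and $R$ stays positive on $[0,t]$ with
probability at most $2^{4s}e^{-rt/4}\le16^k\rho^{-3k}\le\rho^{-2k}$.

(b) Consider first one set, and fix $u\le t$. Put $Z_v=r$ for $v\le u$ and
\[
Z_{u+1}=\mathbf 1\{R_u=0,\ M_u\ge1\}\,z^{M_u}2^{R_{u+1}} .
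\]
In each later step $v$, multiply $Z$ by $z^{M_v}2^{R_{v+1}-R_v}e^{r/4}$,
stopping at the first generation after $u$ in which $R=0$.
By~\eqref{eq:drift} and~\eqref{eq:start}, $Z$ is a nonnegative
supermartingale. On the event $\{\alpha=u,\ J\ge j\}$ with $j\ge1$ we have
$M_u\ge1$, and the final value of $Z$ is at least $z^je^{r(t-u)/4}$.

Now fix $u_i\le t$ for each $\Gamma_i$ and form the product of these
processes. Set the product to zero as soon as two factors are due to be
updated in a step in which their sets share a genome. The result is still a
supermartingale. Indeed, given $\mathcal F_v$, each update depends only on
the choices of the genomes occupied by its own set, and distinct genomes
choose independently. The event in (b), with $\alpha(\Gamma_i)=u_i$ for all
$i$, therefore has probability at most
$\prod_i re^{-r(t-u_i)/4}z_i^{-j_i}$. Sum over the $u_i$, using
$r/(1-e^{-r/4})\le5$.

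(c) Add the edges step by step. Copies that are in the same genome at the
start of a step are already joined. So step $v$ lowers the number of
components by at most $M_v$.
\end{proof}

\begin{lemma}\label{lem:corr}
For every set $U$ of at most $k$ genes,
\[
\Bigl|\E\prod_{g\in U}X_g\Bigr|\le\eta^{|U|},
\qquad\text{where }\ \eta=C\bigl(\sqrt k\,\rho^{-3/2}+k^4\rho^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: symmetry.} Call $g\in U$ \emph{free} in generation $v\ge t^*$
if it is undecided and neither its $b$-copy nor its $c$-copy shares a genome
with another undecided gene of $U$. Condition on the past at the first
generation in which some gene $g$ is free. Exchange the choices of the two
genomes that carry its $b$- and $c$-copies. This preserves the conditional
law, because both choose from the same population. It changes the sign of
$X_g$. It does not move the other undecided genes, and the values of the
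decided genes are already fixed. The conditional mean of the product is
therefore zero.

The product also vanishes if a gene is decided by generation $t^*$. Use $t^*$
as the reference generation. Let $\mathcal A$ be the event that $\alpha(U)$
exists, no gene of $U$ is decided by $t^*$, and no gene is ever free. By
Lemma~\ref{lem:exc}(a),
\[
\Bigl|\E\prod_{g\in U}X_g\Bigr|\le\rho^{-2k}+P(\mathcal A).
\]

\emph{Step 2: grouping the genes.} Work on $\mathcal A$. Every subset of $U$
has an active interval, and this interval grows with the subset. Start from
the partition of $U$ into singletons, and repeatedly unite two blocks that
are not separated. The final blocks are separated. By induction, each block
is connected under the relation of sharing a genome during its active
interval. No block is a singleton, since all blocks are active at $t^*$ and
no gene is free then.

We claim that all genes of a block $\Gamma$ are decided by generation
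$\beta(\Gamma)$. If not, take a violating block with the smallest $\beta$.
Its undecided gene is not free, so in generation $\beta(\Gamma)$ it shares a
genome with an undecided gene $h$. Since $R=0$ for $\Gamma$ in that
generation, $h$ belongs to another block $\Gamma'$. Minimality gives
$\beta(\Gamma')\ge\beta(\Gamma)$. Both blocks are then active, which
contradicts separation.

Let $\Gamma$ be a block of size $s$. Its $4s$ copies are in distinct genomes
in generation $\alpha(\Gamma)$. The graph of Lemma~\ref{lem:exc}(c) contains
one edge within each gene, by the claim, and $s-1$ edges that connect the
genes as a tree. These edges form a forest, so $J(\Gamma)\ge2s-1$.
Lemma~\ref{lem:exc}(b) now gives
\begin{equation}\label{eq:partitions}
P(\mathcal A)\le\sum_\Pi\prod_{\Gamma\in\Pi}w_{|\Gamma|},
\qquad w_s=(C_0s^2/\rho)^{2s-1},
\end{equation}
where $\Pi$ ranges over the partitions of $U$ without singletons.

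\emph{Step 3: summation.} Let $j=|U|\ge1$. By the exponential formula, for
any $y>0$ the sum in~\eqref{eq:partitions} is at most
\[
j!\,y^{-j}\exp\Bigl(\sum_{s=2}^k w_sy^s/s!\Bigr).
\]
With $C_1=eC_0^2$ we have $w_s/s!\le\rho\,(C_1s^3/\rho^2)^s$. If
$y\le\rho^2/(2C_1k^3)$, the exponent is at most
\[
\rho\,(C_1y/\rho^2)^2\sum_{s\ge2}s^62^{2-s}\le Cy^2/\rho^3 .
\]
Choosing $y=\min\{\sqrt j\,\rho^{3/2},\ \rho^2/(2C_1k^3)\}$ gives
$P(\mathcal A)\le(Cj/y)^j\le\eta^j$. The term $\rho^{-2k}$ is absorbed by
enlarging the constant in $\eta$.
\end{proof}

The next step is a moment argument of the kind used for limited
independence~\cite{SSS}.

\begin{lemma}\label{lem:noise}
With probability at least $1-e^{-k}$, we have
$|\bar X|\le C(\eta+\sqrt{k/m})$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Let $X'_g=X_g$ when $X_g\ne0$, and let $X'_g$ be an
independent fair sign otherwise. Jensen's inequality gives
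$\E\bar X^k\le\E(\bar X')^k$. Expand the right side. Since $(X_g')^2=1$, each
monomial reduces to a product over a set $U$ of at most $k$ distinct genes,
and its mean is $\E\prod_{g\in U}X_g\le\eta^{|U|}$. Thus $\E(\bar X')^k$ is
at most the corresponding moment for independent signs with mean $\eta$. By
Hoeffding's inequality, the average of such signs has $L^k$ norm at most
$\eta+C\sqrt{k/m}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:signal}
Suppose that $m\ge129k/f$ and $f\ge Ck^5/\rho^2$. With probability at least
$1-6e^{-k}$, the $a$- and $b$-copies coalesce by generation $t^*$ in more
than $fm/258$ genes.
\end{lemma}

\begin{proof}
Fix a set $U$ of $m'=\lceil128k/f\rceil$ genes. For $t_0\le t<t^*$, let $N_t$
be the number of parents available to the $a$- and $b$-copies in step $t$.
Then $\sum_t1/N_t\ge f/2$. Call a gene of $U$ \emph{open} in generation $t$
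if these two copies have not coalesced.

Reveal the choices in each step one genome at a time, in a fixed order. An
open gene then has a first and a second genome. Call two open genes
\emph{twins} if they have the same second genome and their first genomes
choose the same parent. This is an equivalence relation. Call a step
\emph{bad} if it has at least $m'/8$ disjoint pairs of twins.

Put $i=k/2$ and fix $i$ disjoint pairs of genes, with union $\Gamma$. Suppose
that all these pairs are twins in step $t$. Apply Lemma~\ref{lem:exc}(c) to
their $a$- and $b$-copies, with reference generation $t$. The graph has $2i$
disjoint edges, so either $\alpha(\Gamma)$ does not exist or
$J(\Gamma)\ge2i$. By parts (a) and (b), this has probability at most
$\gamma^i$, where $\gamma=(2C_0k^2/\rho)^2$. There are at most
$(m'^2/2)^i/i!$ collections of $i$ disjoint pairs. In a bad step, at least
$(m'/16)^i/i!$ of them consist of twins. Hence
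\[
P(\text{step }t\text{ is bad})\le(8m'\gamma)^i\le e^{-k},
\]
by the assumption on $f$. By Markov's inequality, with probability at least
$1-2e^{-k}$,
\begin{equation}\label{eq:good}
\sum_{t\text{ not bad}}1/N_t\ge f/4 .
\end{equation}

Call the revelation of a genome a \emph{success} if it makes some open gene
coalesce. Suppose the genome is the second genome of $q$ twin classes, a
number that is known beforehand. These classes correspond to $q$ different
parents, and each $I_g$ is a fair bit. So the conditional probability of
success is at least $q/(2N_t)$. Let $Z$ count the successes and let $\Lambda$
be the sum of their conditional probabilities. The usual exponential
supermartingale gives $\E e^{\Lambda/2-Z}\le1$, and therefore
$P(Z\le k,\ \Lambda\ge4k)\le e^{-k}$.

Suppose that at most $k$ genes of $U$ coalesce by $t^*$. Then $Z\le k$, and
at least $m'/2$ genes are open throughout. A class of size $s$ contains at
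least $(s-1)/2$ disjoint pairs, so a step that is not bad has at least $m'/4$
classes. If~\eqref{eq:good} holds, it follows that $\Lambda\ge m'f/32\ge4k$.
The supposition thus has probability at most $3e^{-k}$.

Finally, choose $U$ uniformly at random. If the fraction of all genes that
coalesce is at most $k/(2m')$, then with conditional probability at least
$1/2$ at most $k$ of them lie in $U$. The former event therefore has
probability at most $6e^{-k}$. It remains to note that $k/(2m')\ge f/258$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $k=2\lceil2L\rceil\le6L$. The hypotheses imply~\eqref{eq:standing} and
the conditions of Lemma~\ref{lem:signal}. They also make the bound in
Lemma~\ref{lem:noise} at most $f/258$. So $\bar W+\bar X>0$ with probability
at least $1-7e^{-k}$. Exchanging $a$ and $b$ handles the other incorrect
resolution. The union bound over quartets is
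$14\binom n4e^{-k}\le\epsilon$. Outside this event the species tree maximizes
every term of the ASTRAL score, and any other binary tree is strictly worse
in at least one term.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:glass}]
Apply Lemma~\ref{lem:signal}, with the same $k$, to every rooted triple
$((a,b),c)$. With probability at least $1-\epsilon$, in every triple the pair
$a,b$ coalesces by generation $t^*$ in some gene. The other two pairs cannot
do so. The minimum coalescence times then order every triple correctly, and
clustering by them returns the species tree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}

Time is now continuous and in coalescent units. We first study one short
branch during a \emph{window} $[0,T]$ that begins at its lower end. At time
$0$ there are $K_0=k_1+k_2+k_3$ labelled lineages, called \emph{inputs}, of
types $1$, $2$ and $3$. Under hypothesis $+$, types $1$ and $2$ share a
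population from time $0$, and type $3$ joins them at time $f$. Under
hypothesis $-$, the roles of $2$ and $3$ are exchanged.

A history is a pair $(G,\mathbf t)$. The graph $G$ records the splits and
mergers, with the two outputs of each split labelled left and right. The
vector $\mathbf t=(t_v)$ gives the times of these events. Let $P_+$ and $P_-$
be the laws of $G$ alone, and put $x=f^2\rho^3$.

\begin{lemma}\label{lem:window}
Given $\delta\in(0,1)$ and $B_0\ge1$, there are $\theta\in(0,1)$ and $C'$
such that, if $T=\theta/\rho$, $f\le T/4$ and $K_0\le B_0\rho$, then
$\ov(P_+,P_-)\ge(1-\delta)e^{-C'x}$.
\end{lemma}

\begin{proof}
Put $\delta_1=\delta^2/4$, $B=(B_0+1)/\delta_1$ and $\theta=1/(4B^2)$.

\emph{Step 1: an intermediate process.} Define a law $Q$ on histories. Every
lineage splits at rate $\rho$ and every pair merges at rate $1$, except that
two kinds of event are suppressed:
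\begin{enumerate}
\item[(S1)] any event that would create a connected component containing two
events with times in $[0,2f]$;
\item[(S2)] mergers of inputs of types $\{1,2\}$ or $\{1,3\}$ before time
$f/2$, and of types $\{2,3\}$ before time $f$.
\end{enumerate}
By (S1), only untouched inputs take part in events before time $2f$.

Let $K_s$ be the number of lineages at time $s$, and put
\[
H(\mathbf t)=\int_0^T\Bigl(\rho K_s+\binom{K_s}2\Bigr)ds .
\]
Write $q$ and $p_\pm$ for the densities of histories under $Q$ and under the
two hypotheses. On its support, each density equals
$\rho^{\#\text{splits}}e^{-H+D}$, where $D$ is the integrated rate of the
events that the law in question forbids.

\emph{Step 2: moving the event times.} Give a component of $G$ the sign $+1$
if its earliest event merges inputs of types $\{1,2\}$, the sign $-1$ if it
merges types $\{1,3\}$, and the sign $0$ otherwise. Each event $v$ receives
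the sign $\varepsilon_v$ of its component. On the support of $Q$, define
\[
(\Phi_\pm\mathbf t)_v=t_v\mp\varepsilon_v\,\kappa\,(T-t_v),
\qquad \kappa=\frac{f/2}{T-f/2}.
\]
The times in a component of nonzero sign lie in $[f/2,T]$. This interval is
mapped increasingly and affinely onto $[0,T]$ or $[f,T]$, and no time moves
by more than $f/2$. The order within each component is preserved, so the
signs can be read from the image. Hence $\Phi_\pm$ is injective.

The history $(G,\Phi_+\mathbf t)$ is possible under hypothesis $+$. Indeed,
by (S1), only the earliest event of a component can fall before time $f$
after the move. If that event merges types $\{1,3\}$, it has been moved past
$f$. If it merges types $\{2,3\}$, it was past $f$ and has not moved. All
other earliest events are allowed. By symmetry, $(G,\Phi_-\mathbf t)$ is
possible under hypothesis $-$.

Let $\mathcal J_\pm$ be the Jacobians. Changing variables gives
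$P_\pm(G)\ge\int_{q>0}p_\pm(G,\Phi_\pm\mathbf t)\,\mathcal J_\pm\,d\mathbf t$.
Apply the Cauchy--Schwarz inequality for each $G$ and sum. This yields
\begin{equation}\label{eq:cs}
\aff(P_+,P_-)\ge\E_Q\,e^{-\Delta/2},
\end{equation}
where
\[
\Delta=\bigl[H(\Phi_+\mathbf t)+H(\Phi_-\mathbf t)-2H(\mathbf t)\bigr]
+\bigl[2D_Q-D_+-D_-\bigr]-\log(\mathcal J_+\mathcal J_-),
\]
and $D_\pm$ is evaluated at $\Phi_\pm\mathbf t$.

\emph{Step 3: the first-order terms cancel.} In the history $(G,\mathbf t)$,
let $V$ be the number of events, $V_0$ the number in $[0,2f]$, and $V_2$ the
number of pairs of events at most $f$ apart.

Each event changes $K_s$ by $\pm1$. Expanding $K_s^2$ shows that, for fixed
$G$, the function $H$ is affine in $\mathbf t$ apart from a term
$\pm\frac12|t_v-t_w|$ for each pair of events. The two displacements are
opposite, so the affine part cancels in the first bracket of $\Delta$. A pair
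contributes at most $f$, and contributes nothing if $|t_v-t_w|>f$. The first
bracket is therefore at most $fV_2$.

For the second bracket, note that at most $V_0$ events precede time $f$ in
either moved history. Hence
\[
D_+\ge f(k_1+k_2)k_3-fV_0K_0,\qquad D_-\ge f(k_1+k_3)k_2-fV_0K_0 .
\]
Call a component of the history up to time $s$ \emph{marked} if it contains
an event from $[0,2f]$. Let $Y_s$ be the number of pairs of lineages at time
$s$ that lie in different marked components. After time $2f$, rule (S1)
suppresses events at rate $Y_s$. Before time $2f$ there are at most $2V_0$
touched lineages and $K_s\le2K_0$, so it suppresses events at rate at most
$2V_0(\rho+2K_0)$. Adding the effect of (S2),
\[
D_Q\le\tfrac f2(k_1k_2+k_1k_3)+fk_2k_3+4fV_0(\rho+2K_0)+\int_{2f}^TY_s\,ds .
\]
The products $k_ik_j$ cancel in $2D_Q-D_+-D_-$.

Finally, $\mathcal J_+\mathcal J_-\ge(1-\kappa^2)^V$ and
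$\kappa\le f/T\le1/4$. Altogether,
\begin{equation}\label{eq:delta}
\Delta\le\Delta':=fV_2+18fV_0(\rho+K_0)+2\int_{2f}^TY_s\,ds+2(f/T)^2V .
\end{equation}

\emph{Step 4: the remainder is $O(x)$.} Let $n_1,n_2,\dots$ be the numbers of
lineages in the components at time $s$. Put $\Sigma_s=\sum_in_i^2\ge K_s$,
and let $\zeta$ be the first time at which $\Sigma_s>B\rho$. A split in
component $i$ has rate at most $\rho n_i$ and raises $\Sigma$ by at most
$3n_i$. A merger between components $i$ and $j$ has rate at most $n_in_j$ and
raises $\Sigma$ by at most $2n_in_j$. Other mergers lower it. Before $\zeta$,
the drift of $\Sigma$ is thus at most $3\rho\Sigma+\Sigma^2\le4B^2\rho^2$. It
follows that $\E_Q\Sigma_{T\wedge\zeta}\le(B_0+1)\rho$, and so
\[
Q(\zeta\le T)\le\delta_1 .
\]

Before $\zeta$ the total event rate is at most $\nu=2B^2\rho^2$, so the
events can be realized among the points of a Poisson process of rate $\nu$.
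Restricted to $\{\zeta>T\}$, the expectations of $V$, $V_0$ and $V_2$ are
therefore at most $\nu T$, $2\nu f$ and $\nu^2Tf$.

At time $2f$ each marked component has at most two lineages. Hence
$Y_{2f}\le2V_0(V_0-1)$ and $\E_Q[Y_{2f};\,\zeta>2f]\le8\nu^2f^2$. Afterwards,
the size $n_i$ of a marked component has drift at most $(\rho+\Sigma)n_i$,
and no event changes two marked components. So $Y$ has drift at most
$4B\rho Y$ before $\zeta$. Since $4B\rho T\le1$, Gronwall's inequality gives
$\E_Q[Y_s;\,\zeta>s]\le8e\,\nu^2f^2$ for $2f\le s\le T$.

Substituting these bounds in~\eqref{eq:delta} gives
$\E_Q[\Delta';\,\zeta>T]\le C''x$, with $C''$ depending only on $B$. Now
restrict~\eqref{eq:cs} to $\{\zeta>T\}$ and use Jensen's inequality:
\[
\aff(P_+,P_-)\ge(1-\delta_1)e^{-C''x}.
\]
If $C''x\le\delta_1$, then $1-\aff^2\le4\delta_1=\delta^2$,
and~\eqref{eq:aff} gives $\ov\ge1-\delta$. Otherwise~\eqref{eq:aff} gives
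$\ov\ge\frac18e^{-2C''x}\ge e^{-C'x}$, with
$C'=C''(2+\delta_1^{-1}\log8)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
In a single population, the mean number $\mu(s)$ of lineages satisfies
$\mu'\le(\rho+\frac12)\mu-\frac12\mu^2$. Comparison with the logistic
equation shows that, whatever the initial number,
\[
\mu(1/\rho)\le\frac{2\rho+1}{1-e^{-1}}\le5\rho .
\]

Apply Lemma~\ref{lem:window} with $B_0=15/\delta$, and place a window at each
of the $\ell$ branches. Let the \emph{region} of a branch consist of its
window and the preceding time $1/\rho$ in its three input populations. The
regions are disjoint because the branches are isolated. Whatever enters a
region, $K_0\le B_0\rho$ holds with probability at least $1-\delta$, by
Markov's inequality.

Reveal to the method the whole ancestral graph without event times, cut at
the boundaries of the windows and regions, and stopped when one lineage
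remains above the root. The topologies of any number of genes can be
simulated from this object without knowing the species tree. Its probability
is a product of one factor $P_{i,\pm}$ for each window $i$, given its inputs,
and of factors that do not depend on the flips.

The best possible success probability is thus obtained by replacing each
window factor by $\frac12\max(P_{i,+},P_{i,-})$ and summing over graphs.
By~\eqref{eq:aff}, this is the survival probability of a process that builds
the graph from the leaves upwards and is killed in window $i$ with
probability $\frac12\ov(P_{i,+},P_{i,-})$. Given everything generated before
it, each region kills the process with probability at least
$\frac12(1-\delta)^2e^{-C'x}$. Multiplying over the regions and replacing
$\delta$ by $\delta/2$ proves the bound.

For finite $N$, round the node times to whole generations. Given the current
ancestors, a specified split has probability $\rho/(2N)+O(N^{-2})$ per
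generation. A specified allowed merger has probability $1/(2N)+O(N^{-2})$,
and any other change has probability $O(N^{-2})$. So the probability of each
finite untimed graph converges to its value in the limit. The limiting graph
is almost surely finite, because the merger rate is quadratic in the number
of lineages and the splitting rate is linear. By Scheff\'e's lemma, the laws
converge in total variation. Gene tree topologies are generated from the
graph in the same way for every $N$, so the error is uniform in $m$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:genes} and
Corollary~\ref{cor}}\label{app:genes}

\begin{proof}[Proof of Theorem~\ref{thm:genes}]
\emph{Step 1: one triplet.} Consider $((a,b),c)$ with internal branch $f$ and
with terminal branches long enough for~\eqref{eq:standing} with $k=2$. Let
$\pi$ and $\pi'$ be the probabilities, given the pedigree, of the rooted gene
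trees $((a,b),c)$ and $((a,c),b)$. Genes are i.i.d.\ given the pedigree, so
Lemma~\ref{lem:corr} yields
\[
\E|\pi-\pi'|\le\E W_1+(\E X_1X_2)^{1/2}\le f+C\rho^{-3/2}.
\]
A triple merger has probability at most $1/(6N-2)\le1/4$. By exchangeability,
$\E(\pi+\pi')\ge1/2$, and hence $P(\pi+\pi'\ge1/4)\ge1/3$. Combining this
with Markov's inequality, we have with probability at least $1/6$ that
\[
(\sqrt\pi-\sqrt{\pi'})^2\le\frac{(\pi-\pi')^2}{\pi+\pi'}
\le C(f^2+\rho^{-3})\le\tfrac12 .
\]
The law of the gene trees under $((a,c),b)$ is obtained by exchanging $\pi$
and $\pi'$. Affinity is jointly concave and is multiplicative over products.
The two laws of the $m$ topologies therefore satisfy
\begin{equation}\label{eq:triple}
\aff\ge\E\bigl(1-(\sqrt\pi-\sqrt{\pi'})^2\bigr)^m
\ge\tfrac16e^{-Cm(f^2+\rho^{-3})}.
\end{equation}

\emph{Step 2: many triplets.} Attach $\lfloor n/3\rfloor$ triplets, and any
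remaining leaves, by long stems to a fixed tree whose branches have length at
least $1$. Give each triplet one of its two resolutions independently. Let
the stem length tend to infinity, with $N$ and $m$ fixed. With probability
tending to one, every gene coalesces fully in the lower half of each stem.
From then on, the partition of the genes among genomes is a finite Markov
chain. It reaches the one-block partition from any state in one step with
positive probability, so it forgets its initial state.

In the limit, the data consist of independent observations on the triplets
and an independent remainder whose law does not depend on their resolutions.
By~\eqref{eq:aff}, the best success probability converges to at most
$(1-\frac14\aff^2)^{\lfloor n/3\rfloor}$. Insert~\eqref{eq:triple} and reduce
$c_0$, so that the bound holds for sufficiently long finite stems.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
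Part (i) is Theorem~\ref{thm:upper} with $L=2\log n$, because
$\rho\ge(\log n)^9$ gives $L^5\rho^{-2}\le C\sqrt L\,\rho^{-3/2}$.

For (ii), use the triplet trees above, with terminal branches that
satisfy~\eqref{eq:terminal} and short branches rounded up to whole
generations. If $m\ge\rho^3$, then $f^2\rho^3\le c_0\log n$ and
$f\rho\le\sqrt{c_0}$. Apply Theorem~\ref{thm:ceiling} with $\delta=1/2$ and
$\ell=\lfloor n/3\rfloor$. If $m<\rho^3$, then
$m(f^2+\rho^{-3})\le c_0\log n+1$. Apply Theorem~\ref{thm:genes}. In both
cases, for small enough $c_0$, the average success probability over the
family is at most $\exp(-\sqrt n)+o(1)$ as $N\to\infty$. This is below $1/n$
for sufficiently large $N$.
\end{proof}

\end{document}
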